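# Learning Horn Envelopes in Time Subpolynomial in the Number of Non-Horn Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Koudijs, Ozaki and Touileb extract the Horn envelope of a black-box classifier in time polynomial in the number $n$ of variables, the size $m$ of the envelope, and the number $k$ of examples on which the classifier and its envelope disagree. We ask whether a learner has to pay for each of these non-Horn examples, and show that it does not. From membership queries and random examples under any distribution, our algorithm learns the envelope up to error $\varepsilon$ outside the non-Horn examples in time $2^{O(\sqrt{\log k\,\log(nm/\varepsilon)})}\cdot\mathrm{poly}(nm/\varepsilon)$. For exact learning with Horn hypotheses and counterexamples to the envelope, we determine the optimal cost, measured by the number and size of the queries. When $n,m\le s$ and $k$ lies between a fixed power of $s$ and $2^s$, it is $2^{\Theta(\sqrt{\log k\,\log s})}$. Randomness is essential, since deterministic learners can be forced to pay more than $k$. The same bounds hold for learning Horn formulas with $k$ malicious errors in the answers to membership queries.

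## 1 Introduction

One way to inspect a trained classifier is to list the rules it obeys. If the classifier is a Boolean function $\varphi$, the Horn rules it obeys form its *Horn envelope*. When $\varphi$ is itself Horn, the classic algorithm of Angluin, Frazier and Pitt [4] finds these rules with polynomially many membership and equivalence queries [2]. A neural network, however, will usually reject some inputs that break none of its Horn rules. These are its *non-Horn examples*, and a single one can keep the classic algorithm from terminating.

Blum, Koudijs, Ozaki and Touileb [8] solve this problem by identifying non-Horn examples one at a time and recording each as an exception. With $k$ such examples, their bound is linear in $k$ for equivalence queries and quadratic in $k$ for membership queries. But $k$ counts points of a space of size $2^n$, so it can be enormous even when the envelope approximates $\varphi$ very well. Moreover, the exceptions are not part of the desired output. This suggests the question we study:

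> *Can the envelope be learned in much less time than it takes to list the non-Horn examples?*

There are **three obstacles**. The **first** is that the learner cannot easily check a negative answer. The positive examples that would expose a point as non-Horn may be very hard to find. The **second** is that even a truthful answer can be unhelpful, because it may lead to a rule that the data hardly ever violates. The **third** arises in exact learning, where counterexamples are chosen by an adversary who knows where the non-Horn examples are.

**Our contribution.** We make no assumption on the structure of the non-Horn examples, other than that $\varphi$ is fixed before the learner makes its random choices.

1. For every $1\le t\le n$, we learn the envelope from random examples and membership queries in time $(nm/\varepsilon)^{O(t)}k^{2/t}$ (Theorem 4). Thus the dependence on $k$ can be made $k^\gamma$ for any fixed $\gamma>0$, while remaining polynomial in the other parameters. The best choice of $t$ gives the bound in the abstract.
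2. If counterexamples are counterexamples to the envelope, we learn it exactly with $(nm)^{O(t)}$ queries, using Horn hypotheses with $\mathrm{poly}(n,m)\,k^{1/t}$ rules (Theorem 7). This result bounds the number and size of the queries, not the computation between them.
3. We show that this trade-off is optimal up to constants in the exponents (Theorem 10), and that no deterministic learner achieves it (Theorem 12).

**Main idea.** We only ask membership queries on intersections of at least $t$ random examples. A point contained in few examples is very unlikely to be contained in $t$ random ones. It is so unlikely that we can afford a union bound over all $k$ non-Horn examples. For a point contained in many examples we need no query, since we can try it directly as the antecedent of a rule.

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 contains the algorithms and the lower bounds. Section 5 draws consequences for neural networks and faulty oracles, and Section 6 concludes.

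## 2 Related Work

### 2.1 Horn Envelopes and Faulty Oracles

Dechter and Pearl [13] and Kautz, Kearns and Selman [17] compute or approximate the envelope of an explicitly listed set of models. Borchmann, Hanika and Obiedkov [10] approximate it in polynomial time with an oracle that decides whether $\varphi$ entails a given rule. That oracle can simulate membership queries to the envelope, so non-Horn examples cause no difficulty there. The closest work is [8], where membership queries are answered by $\varphi$, as they are here.

Non-Horn examples can be viewed as errors of a membership oracle for the envelope. Angluin, Kriķis, Sloan and Turán [5] introduced learning with such maliciously placed errors, allowing time polynomial in their number. Bisht, Bshouty and Khoury [7] gave general reductions in this model. Randomly placed omissions can be tolerated in far greater numbers for monotone DNF [6, 12]. We know of no earlier bound for Horn formulas, or for monotone DNF, that is polynomial in $n$ and $m$ and sublinear in the number of malicious errors.

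### 2.2 Learning without Membership Queries

When $k$ is close to $2^n$, the membership oracle may be useless. DNF formulas of polynomial size can then still be learned with DNF hypotheses in time $2^{\tilde O(\sqrt n)}$, from random examples [1] or from equivalence queries [15]. Hellerstein, Kletenik, Sellie and Servedio [15] also prove an essentially tight trade-off: hypotheses with $2^{n/t}$ terms require $n^{t}$ equivalence queries, for $17\le t\le\sqrt{n/(2\log n)}$.

Our bounds have this shape with $\log k$ in place of $n$, although $n$ may be far larger than $\log k$. The upper bounds of [15] count literals or take a union bound over all assignments, so they do not directly give this.

We use several known techniques. Intersecting negative examples comes from [4], and the estimate in Lemma 3 is the basic one of dependent random choice [14]. The sample bound is Occam's razor [9]. Our exact learner follows the approximate halving scheme of [11, 15]. The lower bounds use Angluin's approximate fingerprints [3], in the quantitative form of [15], together with a construction that neutralizes membership queries.

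## 3 Preliminaries

### 3.1 Propositional Logic

Let $\mathsf V$ be a set of $n\ge2$ variables. A *model* is a subset of $\mathsf V$. A *rule* has the form $P\to q$, with $P\subseteq\mathsf V$ and $q\in\mathsf V\cup\{\bot\}$. A model $x$ *covers* this rule if $P\subseteq x$, and *falsifies* it if moreover $q\notin x$. No model contains $\bot$.

A *Horn formula* is a set of rules. There are $2^n(n+1)\le4^n$ rules, and hence at most $2^{3n\ell}$ Horn formulas with at most $\ell$ rules. We write $\log$ for the logarithm in base 2.

We write $\mathsf{mod}(\varphi)$ for the set of models satisfying $\varphi$. The *envelope* $\mathsf{env}(\varphi)$ is the Horn formula, unique up to equivalence, whose models are the intersections of non-empty subfamilies of $\mathsf{mod}(\varphi)$ [13]. An example $x$ is

- *positive* if $x\models\varphi$,
- *Horn negative* if $x\not\models\mathsf{env}(\varphi)$,
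- *non-Horn* otherwise.

The learner is given bounds $m\ge1$ and $2\le k\le 2^n$ such that $\mathsf{env}(\varphi)$ can be written with at most $m$ rules and $\varphi$ has at most $k$ non-Horn examples. Counting metarules instead of rules, as in the Duquenne–Guigues basis, changes $m$ by a factor of at most $n$.

### 3.2 Learning via Queries

The membership oracle $\mathsf{MQ}_\varphi$ tells whether a given model satisfies $\varphi$. In *approximate learning*, the learner also receives independent examples from an unknown distribution $D$, labelled by $\varphi$.

**Definition 1 (Error).** The error of a Horn formula $\mathcal H$ is
$$\mathrm{err}(\mathcal H)=\Pr_{x\sim D}[x\models\varphi,\ x\not\models\mathcal H]+\Pr_{x\sim D}[x\not\models\mathsf{env}(\varphi),\ x\models\mathcal H].$$

The first term measures how often $\varphi$ breaks the extracted rules. The second measures how often they miss a violation of a true rule. If $D$ gives no mass to non-Horn examples, this is the usual error with respect to the envelope. In general, $\mathcal H$ disagrees with $\varphi$ with probability at most $\mathrm{err}(\mathcal H)$ more than the envelope does, as in reliable agnostic learning [16].

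In *exact learning*, the learner submits Horn formulas $\mathcal H$ and finishes when it is told that $\mathcal H\equiv\mathsf{env}(\varphi)$. Otherwise it receives a model on which $\mathcal H$ and $\varphi$ disagree. We call this equivalence oracle *faithful* if it never returns a non-Horn example.

A faithful answer always exists. Indeed, if all positive examples satisfy $\mathcal H\not\equiv\mathsf{env}(\varphi)$, then $\mathcal H$ has strictly more models than the envelope, so some Horn negative example satisfies it. Without faithfulness, $\Omega(k)$ queries are needed (Appendix A).

The *cost* of a run is the larger of the number of queries and the number of rules in the largest hypothesis.

## 4 Avoiding the Non-Horn Examples

Throughout Sections 4.1 and 4.2, we fix an integer $1\le t\le n$ and put
$$\theta=mn(nt+1).$$

### 4.1 The Algorithm

Both learners rely on Algorithm 1. It receives a list of models, called the *pool*, whose entries are distinguished by position. It also receives a classification of all rules as *heavy* or *light*. Later, a rule will be heavy when it excludes many of the examples still to be explained.

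> **Algorithm 1: Candidates**
>
> **Input:** a pool $\Pi$, a classification of rules, and a membership oracle $f$.
>
> 1. $\mathcal L:=\emptyset$.
> 2. Start a *round*: $e:=\mathsf V$ and $M:=\emptyset$.
> 3. For each $q\in\mathsf V\cup\{\bot\}$ and each set $A$ of $t$ entries of $\Pi$ not containing $q$, let $e':=e\cap\bigcap A$.
>    - If $e'\to q$ is heavy, add it to $\mathcal L$.
>    - Otherwise, if $e'\ne e$, ask $f(e')$. If the answer is "no", set $e:=e'$ and $M:=M\cup A$, and restart Line 3.
> 4. If $M\neq\emptyset$, delete the entries of $M$ from $\Pi$ and go to Line 2.
> 5. Return $\mathcal L$.

Each restart of Line 3 shrinks $e$. So a round has at most $n$ restarts and deletes at most $nt$ entries. On a pool with $W$ entries there are at most $W+1$ rounds. Therefore the number of pairs $(q,A)$ examined in the whole run is at most
$$R=(n+1)^2(W+1)W^t .$$
Each of them yields at most one query or one member of $\mathcal L$.

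A round may end at a point that falsifies only rarely violated rules. The next lemma shows that the deletions in Line 4 prevent this from happening too often, which deals with the second obstacle.

**Lemma 2.** *Let $\psi$ be a Horn formula with at most $m$ rules. Suppose that in a run of Algorithm 1:*

- *(a) every query is answered according to $\psi$;*
- *(b) every rule falsified by at least $n$ entries of the initial pool is heavy;*
- *(c) more than $\theta$ entries of the initial pool falsify $\psi$.*

*Then $\mathcal L$ contains a rule entailed by $\psi$.*

*Proof.* Suppose that it does not. Call a rule of $\psi$ *frequent* in a round if at least $n$ entries of the current pool falsify it.

We claim that the final value of $e$ in a round covers no frequent rule. Assume that $P\to q$ is frequent and $P\subseteq e$. Let $A$ be any set of $t$ entries falsifying this rule. The pair $(q,A)$ was examined during the last pass through Line 3, and $e'=e\cap\bigcap A$ contains $P$ but not $q$.

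Thus $\psi$ entails $e'\to q$. This rule must be light, since otherwise it would be in $\mathcal L$. Also $e'\not\models\psi$, so by (a) the pass would have been restarted unless $e'=e$. Hence $e'=e$, and $e\to q$ is light.

As $t\le n$, every entry falsifying $P\to q$ belongs to some such $A$. Each of these entries therefore contains $e$ and falsifies $e\to q$. By (b), the rule $e\to q$ is heavy. This contradiction proves the claim.

Now consider a round that ends with $M\ne\emptyset$. Then $e=\bigcap M$ received the answer "no", so it falsifies some rule $P\to q$ of $\psi$. By the claim, this rule is not frequent. All entries of $M$ contain $P$ and at least one does not contain $q$. So the round deletes an entry falsifying a rule that had fewer than $n$ falsifying entries left. Each rule of $\psi$ can play this role fewer than $n$ times. Hence there are at most $mn$ such rounds, and together they delete at most $mn\cdot nt$ entries.

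In the last round $M=\emptyset$, so $e=\mathsf V$ covers every rule. By the claim no rule is frequent, and at most $mn$ remaining entries falsify $\psi$. The initial pool thus had at most $mn(nt+1)=\theta$ such entries, contradicting (c). ∎

We turn to the first obstacle. Let $U$ be a non-empty multiset of models, and let $B$ be a set of at most $K$ models, where $K\ge1$. The set $B$ consists of the points we must not query, and it need not be known. For a pool size $W$, put
$$\alpha=\frac1{8nW K^{1/t}}. \tag{1}$$
From now on, a rule is *heavy for $U$* if more than an $\alpha$ fraction of $U$ falsifies it, and light otherwise.

**Lemma 3.** *Draw the $W$ entries of the pool independently and uniformly from $U$. With probability at least $3/4$, condition (b) holds and Algorithm 1 queries no member of $B$, whatever answers it receives.*

*Proof.* A fixed light rule is falsified by $j$ or more entries with probability at most $\binom Wj\alpha^j\le(W\alpha)^j$. Since $W\alpha\le1/16$, condition (b) fails with probability at most $4^n16^{-n}\le1/16$.

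The algorithm queries a model $u$ only if, for some $q$, the rule $u\to q$ is light and is falsified by $t$ entries, namely those of $A$. The probability that such a rule exists with $u\in B$ is at most
$$K(n+1)(W\alpha)^t=\frac{n+1}{(8n)^t}\le\frac3{16}.$$
The two failure probabilities sum to at most $1/4$. ∎

We can now cover a sample greedily. Given $0<\varepsilon,\delta<1$, let $W=\lceil8\theta/\varepsilon\rceil$, define $\alpha$ by (1) with $K=k$, and set
$$\ell=\Big\lceil\frac1\alpha\ln\frac2\varepsilon\Big\rceil,\qquad r=\Big\lceil\log\frac{2\ell}\delta\Big\rceil,\qquad N=\Big\lceil\frac8\varepsilon\Big(3n\ell+\ln\frac2\delta\Big)\Big\rceil .$$

> **Algorithm 2: Envelope from Samples**
>
> 1. Draw a sample $S$ of $N$ labelled examples. Let $U$ be the multiset of those labelled negative, and let $\mathcal H:=\emptyset$.
> 2. While $|U|>\varepsilon N/2$:
>    - Run Algorithm 1 with $\mathsf{MQ}_\varphi$ on $r$ independent pools of $W$ uniform draws from $U$.
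>    - If some returned rule is satisfied by all positive examples in $S$, add one such rule to $\mathcal H$ and delete from $U$ the examples that falsify it.
>    - Otherwise leave the loop.
> 3. Return $\mathcal H$.

**Theorem 4.** *For every $\varphi$ and $D$, with probability at least $1-\delta$, Algorithm 2 returns a Horn formula with error at most $\varepsilon$. The formula has at most $\mathrm{poly}(nm/\varepsilon)\,k^{1/t}$ rules, and the running time is*
$$(nm/\varepsilon)^{O(t)}\,k^{2/t}\,\mathrm{polylog}(2/\delta).$$

*Proof.* Every added rule is heavy, so it removes more than an $\alpha$ fraction of $U$. As $(1-\alpha)^\ell\le\varepsilon/2$, there are at most $\ell$ iterations, and $|\mathcal H|\le\ell$.

Consider an iteration in which $U$ contains more than $\varepsilon N/2$ Horn negative examples. They form more than an $\varepsilon/2$ fraction of $U$, so a pool contains at least $4\theta$ of them in expectation. By the Chernoff bound and $\theta\geq6$, condition (c) for $\psi=\mathsf{env}(\varphi)$ fails with probability at most $\exp(-\theta/2)<1/4$.

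Apply Lemma 3 with $B$ the set of non-Horn examples. Outside $B$, the oracle $\mathsf{MQ}_\varphi$ agrees with $\psi$. So all three conditions of Lemma 2 hold with probability at least $1/2$. In that case some returned rule is entailed by $\psi$, and every positive example satisfies it.

It follows that the loop is left in such an iteration with probability at most $\ell2^{-r}\le\delta/2$ in total. If this does not happen, the final $\mathcal H$ accepts all positive examples in $S$ and at most $\varepsilon N/2$ Horn negative ones. Its empirical error is then at most $\varepsilon/2$.

The two events in Definition 1 are disjoint, so the error is the probability of a single event. By the Chernoff bound, a fixed formula with error above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $\exp(-\varepsilon N/8)$. Summing over the at most $2^{3n\ell}$ formulas with at most $\ell$ rules gives at most $\delta/2$. This proves correctness.

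The algorithm examines at most $\ell rR$ rules, and tests each against $S$ in time $O(nN)$. We have $W=O(n^3m/\varepsilon)$. Both $\ell$ and $N$ are at most $k^{1/t}$ times a polynomial in $nm/\varepsilon$ and $\log(2/\delta)$. Since $\log k\le n$, the number $r$ is bounded by such a polynomial. The stated bounds follow. ∎

Taking $t=\big\lceil\sqrt{\log k/\log(nm/\varepsilon)}\,\big\rceil$ gives our main upper bound.

**Corollary 5.** *The envelope can be learned with error $\varepsilon$ and confidence $1-\delta$ in time*
$$2^{O(\sqrt{\log k\,\log(nm/\varepsilon)})}\cdot\mathrm{poly}\big(nm/\varepsilon,\ \log(2/\delta)\big).$$

For example, let $m$ and $1/\varepsilon$ be bounded by a fixed polynomial in $n$. Then $n^a$ non-Horn examples, for $a\ge1$, cost time $n^{O(\sqrt a)}$, and $2^{\sqrt n}$ of them cost time $2^{\tilde O(n^{1/4})}$.

### 4.2 Exact Learning

An adversary's counterexamples are not a random sample, so the exact learner has to produce its own. It obtains them from the set of formulas that are still possible. In this subsection let $W=\theta+1$, let $R$ be the corresponding bound for Algorithm 1, and put
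$$\beta=\frac1{R+W},\qquad Q=\frac{3nm}\beta,\qquad K=2kQ .$$
Define $\alpha$ by (1).

Let $\mathcal C$ be a non-empty set of Horn formulas, each with at most $m$ rules. A model is *settled positive* if it falsifies less than a $\beta$ fraction of $\mathcal C$. It is *settled negative* if it satisfies less than a $\beta$ fraction. Otherwise it is *open*.

**Lemma 6.** *If at most $K$ models are open, then some Horn formula with at most $\lceil n/\alpha\rceil$ rules accepts all settled positive models and rejects all settled negative ones.*

*Proof.* We show that every non-empty set $U$ of settled negative models has a heavy rule satisfied by all settled positive models. Choosing such rules repeatedly proves the lemma, because $2^n(1-\alpha)^{n/\alpha}<1$.

Let $B$ be the set of open models, and fix a pool from $U$ with the properties in Lemma 3. Run Algorithm 1 on it, answering "yes" exactly on the settled positive models. All queried models are settled.

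Suppose that each returned rule $h$ is falsified by a settled positive model $y_h$. The pool entries, the queried models and the models $y_h$ are at most $W+R$ settled models in all. For each of them, less than a $\beta$ fraction of $\mathcal C$ disagrees with its settled label. Hence some $\psi\in\mathcal C$ agrees with all these labels.

The conditions of Lemma 2 hold for this $\psi$. In particular, all $\theta+1$ entries of the pool falsify it. So $\psi$ entails a returned rule $h$. But $y_h$ satisfies $\psi$ and falsifies $h$, a contradiction. Thus some returned rule is satisfied by all settled positive models, and every returned rule is heavy. ∎

**Theorem 7.** *With $\mathsf{MQ}_\varphi$ and any faithful oracle, a randomized learner identifies $\mathsf{env}(\varphi)$ after an expected number of $(nm)^{O(t)}$ queries. Each of its hypotheses has at most $\mathrm{poly}(n,m)\,k^{1/t}$ rules.*

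*Proof.* The learner works in phases. A phase starts with $\mathcal C$ the set of all Horn formulas with at most $m$ rules. It lasts for $Q$ queries, or until $\mathcal C$ is empty.

If more than $K$ models are open, the learner asks a membership query on a uniformly random open model. Otherwise it submits the formula of Lemma 6. In both cases, unless it has finished, it removes from $\mathcal C$ the formulas that disagree with the labelled model obtained.

Each such step removes at least a $\beta$ fraction of $\mathcal C$. For an open model this holds whatever its label. A settled counterexample contradicts its settled label, and so removes more than a $1-\beta\ge\beta$ fraction.

Each membership query hits a non-Horn example with probability at most $k/K$. With probability at least $1-Qk/K=1/2$, none does so during the phase. Then all labels are correct for the envelope, which therefore stays in $\mathcal C$. Since $2^{3nm}(1-\beta)^Q<1$, the learner must finish in that phase.

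The expected number of queries is thus at most $2Q=W^t\cdot\mathrm{poly}(n,m)$. Finally, $K^{1/t}\le W\cdot\mathrm{poly}(n,m)\,k^{1/t}$, which gives the bound on $\lceil n/\alpha\rceil$. ∎

The Duquenne–Guigues basis can be computed from the final hypothesis without further queries.

### 4.3 Hardness of Avoiding the Non-Horn Examples

We construct a random target on which any given membership query is almost surely useless. The difficulty is that $\varphi$ cannot reject arbitrary models of its envelope. It must accept those that are not intersections of larger ones. We hide these models by leaving a random half of the variables out of all rules.

Let $m\ge2$, and let $w$ be an integer with $(\ln m)/4\le w<n/2$. Put $p=(\ln m)/(8w)\le1/2$. Choose $I\subseteq\mathsf V$ uniformly at random. Given $I$, choose $P_1,\dots,P_m\subseteq I$, including each variable of $I$ in each set independently with probability $p$. Let
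$$\psi=\{P_1\to\bot,\ \dots,\ P_m\to\bot\}.$$

Call a model *small* if it has at most $n/2$ elements, *large* if it has at least $n-w$, and *medium* otherwise. The target $\varphi$ accepts $x$ if $x\models\psi$ and at least one of the following holds:

- $x$ is small;
- there is at most one variable $v\notin x$ with $x\cup\{v\}\models\psi$.

A model of $\psi$ rejected by $\varphi$ is the intersection of two larger models of $\psi$. By induction on $n-|x|$, every model $x$ of $\psi$ is therefore an intersection of models of $\varphi$. Hence $\mathsf{env}(\varphi)\equiv\psi$.

A model is *typical* if it is small and satisfies $\psi$, or is medium and falsifies $\varphi$, or is large and falsifies $\psi$.

**Lemma 8.** *Each fixed model fails to be typical with probability at most*
$$\eta=\max\big\{m^{1-n/(32w)},\ \ (w+1)2^{-w},\ \ \exp(-m^{3/4})\big\}.$$

*Proof.* Let $x$ be small. For a fixed $i$, the variables lie in $P_i$ independently with probability $p/2$. Thus
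$$\Pr[P_i\subseteq x]\le(1-p/2)^{n/2}\le m^{-n/(32w)},$$
and we sum over $i$.

Let $x$ be medium, and put $z=n-|x|>w$. Adding a variable outside $I$ to a model of $\psi$ gives another model of $\psi$. So $x\models\varphi$ is possible only if at most one of the $z$ variables missing from $x$ lies outside $I$. This has probability $(z+1)2^{-z}\le(w+1)2^{-w}$.

Let $x$ be large. Given $I$, the events $P_i\subseteq x$ are independent, and each has probability at least $(1-p)^w\ge\exp(-2pw)=m^{-1/4}$. Hence $\Pr[x\models\psi]\le\exp(-m^{3/4})$. ∎

**Lemma 9.** *For every Horn formula $\mathcal H$ with fewer than $2^w$ rules, there is a model $x_{\mathcal H}$ that is either small and falsifies $\mathcal H$, or large and satisfies $\mathcal H$.*

*Proof.* Discard the rules $P\to q$ with $q\in P$. Each remaining rule is falsified by its own antecedent, so we are done if some antecedent is small. Otherwise, a uniformly random model of size $n-w$ covers a given rule $P\to q$ with probability $\binom{n-|P|}{w}/\binom nw\le2^{-w}$. Some such model therefore covers no rule. ∎

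Fix a choice of $x_{\mathcal H}$ for each $\mathcal H$. If $x_{\mathcal H}$ is typical, it is a faithful counterexample to $\mathcal H$. We use a faithful oracle that returns it whenever this is the case.

The *ideal run* of a deterministic learner is obtained by answering membership queries with "yes" exactly on small models, and each hypothesis $\mathcal H$ with $x_{\mathcal H}$. It is cut off at the first hypothesis with at least $2^w$ rules. This run does not depend on the target. The actual run coincides with it for as long as the models queried or returned are typical.

**Theorem 10.** *Let $s\ge2$, $k\le2^s$ and $64\le t\le\sqrt{\log k/\log s}$. For every randomized learner there are a faithful oracle and a target, with $n,m\le s$ and at most $k$ non-Horn examples, such that the following holds with probability at least $1/2$. The learner either asks more than $s^{t/64}/2$ queries or submits a hypothesis with at least $k^{1/t}/4$ rules.*

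*Proof.* Use the construction with $m=s$, $n=\lfloor\log k\rfloor$ and $w=\lfloor n/t\rfloor$. There are at most $2^n\le k$ non-Horn examples. Moreover,
$$w\ \ge\ \frac{\log k}t-2\ \ge\ t\log s-2\ \ge\ \frac{t\log s}2 .$$
So $w$ is admissible, and $2^w\ge k^{1/t}/4$.

The first term of $\eta$ is at most $s^{1-t/32}\le s^{-t/64}$. The second is at most $2^{-w/2}\le s^{-t/4}$. The third is at most $s^{-t/64}$, because $t\log s\le\sqrt{s\log s}$. Thus $\eta\le s^{-t/64}$.

Fix the learner's random choices and put $T=\lfloor s^{t/64}/2\rfloor$. The first $T$ queries of the ideal run involve at most $T$ models. By Lemma 8, all are typical with probability at least $1/2$ over the target. In that case the learner does not finish within $T$ queries, unless it submits a hypothesis with at least $2^w$ rules. Averaging over its random choices yields a single target as required. ∎

**Corollary 11.** *Let $s^{4096}\le k\le2^s$, with $s\ge 2$. Over targets with $n,m\le s$ and at most $k$ non-Horn examples, the optimal worst-case expected cost of exact learning with a faithful oracle is*
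$$2^{\Theta(\sqrt{\log k\,\log s})}.$$

*Proof.* For the lower bound, use Theorem 10 with $t=\lfloor\sqrt{\log k/\log s}\rfloor$. For the upper bound, replace $k$ by $\min\{k,2^n\}$ and use Theorem 7 with $t=\lceil\sqrt{\log k/\log s}\,\rceil$. ∎

Against a deterministic learner, the non-Horn examples can be placed exactly where it will look.

**Theorem 12.** *Let $n$ be sufficiently large, $m=n$ and $k\le2^{\sqrt n/2}$. Every deterministic learner has cost greater than $k$ for some faithful oracle and some target with at most $k$ non-Horn examples.*

*Proof.* Take $w=\lfloor\sqrt n\rfloor$. For large $n$ we have $k\eta<1$ and $2^w>k$. So some outcome of the construction makes all models in the first $k$ queries of the ideal run typical.

Obtain $\varphi'$ from $\psi$ by rejecting the medium models among them. These are also rejected by $\varphi$, so $\varphi\models\varphi'\models\psi$. Hence $\mathsf{env}(\varphi')\equiv\psi$, and $\varphi'$ has at most $k$ non-Horn examples. The ideal answers to these queries are correct and faithful for $\varphi'$. The learner must therefore ask more than $k$ queries or submit at least $2^w$ rules. ∎

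At $k=\lfloor 2^{\sqrt n/2}\rfloor$, the randomized cost for these parameters is only $2^{O(\sqrt{\log k\,\log\log k})}$.

## 5 Learning from Neural Networks and Faulty Oracles

Algorithm 2 needs only the access used in the experiments of [8]: it samples inputs and asks the network to classify inputs. It does not need a faithful oracle, and the sample may contain any proportion of non-Horn examples.

All its queries are intersections of sampled inputs. They therefore remain well formed under the encoding of [8], in which each attribute has at most one value. For the same reason, $k$ only has to bound the number of non-Horn examples that are intersections of points in the support of $D$.

The proofs of Theorems 4 and 7 do not use the direction of the membership oracle's errors. They use only that it agrees with a Horn formula $\psi$ outside a set of size $k$, that positive sample points satisfy $\psi$, and that counterexamples are correct for $\psi$. This gives the following result for the malicious errors of [5].

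**Corollary 13.** *Let $\psi$ be a Horn formula with at most $m$ rules. Suppose that membership queries are answered wrongly on an arbitrary fixed set of at most $k$ models, while random examples and equivalence queries are correct. Then $\psi$ can be learned approximately within the bounds of Theorem 4 and Corollary 5, and exactly within those of Theorem 7.*

This includes monotone DNF formulas, whose negations are Horn, with DNF hypotheses.

It also covers the case of no membership queries at all. Given a CNF with $m$ clauses on $d$ variables, introduce a new variable for each negated variable, as in [8]. The CNF becomes a Horn formula on $2d$ variables, and the oracle that always says "no" makes at most $4^d$ errors. Corollary 13 then learns the CNF from random examples, with CNF hypotheses, in time $2^{O(\sqrt{d\log(dm/\varepsilon)})}\mathrm{poly}(dm/\varepsilon)$. So a single algorithm spans the range from polynomial-time Horn learning [4] to the $2^{\tilde O(\sqrt d)}$ bound of [1, 15].

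## 6 Conclusion

A learner that wants only the envelope does not have to find the non-Horn examples. It can avoid them at a price subpolynomial in their number. For exact learning with Horn hypotheses and a faithful oracle, we determined this price up to a constant in the exponent and showed that it requires randomization.

Two questions remain open. We do not know whether the exact learner can be implemented in time comparable to its cost. Our lower bounds also leave open whether approximate learning can be made faster, for instance with hypotheses that are not Horn.

## References

1. M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.* 74, 2008.
2. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
3. D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.
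4. D. Angluin, M. Frazier, L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.
5. D. Angluin, M. Kriķis, R. Sloan, G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 1997.
6. D. Angluin, D. Slonim. Randomly fallible teachers: learning monotone DNF with an incomplete membership oracle. *Machine Learning* 14, 1994.
7. L. Bisht, N. Bshouty, L. Khoury. Learning with errors in answers to membership queries. *J. Comput. Syst. Sci.* 74, 2008.
8. S. Blum, R. Koudijs, A. Ozaki, S. Touileb. Learning Horn envelopes via queries from language models. arXiv:2305.12143, 2023.
9. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.* 24, 1987.
10. D. Borchmann, T. Hanika, S. Obiedkov. Probably approximately correct learning of Horn envelopes from queries. *Discrete Appl. Math.* 273, 2020.
11. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.* 52, 1996.
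12. N. Bshouty, N. Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. *COLT*, 2001.
13. R. Dechter, J. Pearl. Structure identification in relational data. *Artificial Intelligence* 58, 1992.
14. J. Fox, B. Sudakov. Dependent random choice. *Random Structures & Algorithms* 38, 2011.
15. L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio. Tight bounds on proper equivalence query learning of DNF. *COLT*, 2012.
16. A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *J. Comput. Syst. Sci.* 78, 2012.
17. H. Kautz, M. Kearns, B. Selman. Horn approximations of empirical data. *Artificial Intelligence* 74, 1995.

## A Linear Cost when the Oracle Is Not Faithful

The Horn equivalence oracle of [8] accepts any hypothesis with the same envelope as $\varphi$. Otherwise it may return any model on which the hypothesis and $\varphi$ disagree. We show that it can use this freedom to make the learner work through the non-Horn examples.

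**Proposition 14.** *Let $d\ge6$ and $k\le2^d$. With this oracle, every randomized learner needs $\Omega(k)$ expected queries on some target with $n=2d$, $m=d+1$ and at most $k$ non-Horn examples, even if arbitrary hypotheses are allowed.*

*Proof.* Group the variables into $d$ pairs. Call a model *consistent* if it contains at most one variable from each pair, and *total* if it contains exactly one from each. Fix an ordered set $Z$ of $k$ consistent models that each miss at least two pairs. This is possible because $3^{d-2}\ge2^d$.

Choose a total model $y$ and a subset $Z'\subseteq Z$ uniformly and independently. Let $\varphi$ accept the consistent models outside $Z'\cup\{y\}$. Each member of $Z$ is the intersection of its total extensions other than $y$. So the envelope consists of $d$ consistency rules and the rule $y\to\bot$, and the non-Horn examples are the members of $Z'$.

The oracle answers an incorrect hypothesis by scanning $Z$ and returning its first misclassified member, if there is one. Consider the run in which every hypothesis is answered by this scan and membership queries treat $y$ as positive. Stop this run if a scan finds nothing. It is independent of $y$.

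Each previously unexposed label of $Z$ ends a scan with probability $1/2$. So each query exposes at most two new labels in expectation. A scan finds nothing only when all $k$ labels have been exposed. By Markov's inequality, this happens within $T$ queries with probability at most $2T/k$.

Until then, the actual run can differ from this one only through a membership query on $y$ or a hypothesis with the correct envelope. Each query has this effect for at most one of the $2^d$ values of $y$. Hence the learner finishes within $T$ queries with probability at most $2T/k+T/2^d\le3T/k$. Taking $T=\lfloor k/6\rfloor$ and averaging over the targets completes the proof. ∎
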